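\documentclass[a4paper,11pt]{scrartcl}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\abs}[1]{\vert #1\vert}
\newcommand{\m}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}

\title{The positivity problem for the multivariate GARCH(1,1) model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
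\maketitle

\begin{abstract}
We ask which parameters of the unrestricted multivariate GARCH(1,1) model generate valid covariance matrices, and show that in general the question is undecidable. In a fixed dimension, with innovations uniform on a ball, no algorithm can tell whether a stationary solution with positive definite conditional covariances exists. With Gaussian innovations, no algorithm can tell whether the recursion started from a given matrix remains positive semidefinite. For innovations with full support we give necessary and sufficient conditions for uniform positive definiteness. They have no closed form even for two series, and checking them is equivalent to the semialgebraic orbit problem. Nevertheless, an explicit finite test is exact for almost every parameter. The test turns the closed-form estimator of \cite{SP} into one that is positive, stationary and invertible in every sample, with no loss in the rate of convergence.
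\end{abstract}

\section{Introduction}

A multivariate GARCH model defines a process only if the matrices that it generates are covariance matrices. For the unrestricted model of \cite{BEW} this is normally ensured through sufficient conditions, such as the BEKK form of \cite{EK} or the matrix inequalities of \cite{G} and \cite{CO}. \cite{SP} estimate the unrestricted model in closed form, and their estimates may violate these conditions. They observe that necessary conditions are missing from the literature, and leave open the search for weaker conditions that an estimator could preserve. In this paper we address both questions.

Our main result is that no checkable necessary and sufficient condition exists in general. Almost sure positive definiteness, which is the first standing assumption of \cite{SP}, is undecidable for a fixed dimension and a fixed spherical innovation density (Theorem~\ref{undecidable}). A second construction gives undecidability for Gaussian innovations, when singular covariances are allowed and the initial value is prescribed.

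We then turn to positive definite covariances and innovations with full support, such as Gaussian or Student ones. Here we describe the parameter region exactly (Theorem~\ref{characterization}) and identify the difficulty of deciding membership in it (Theorem~\ref{noclosedform}). The difficulty is confined to a null set, outside of which a finite test is necessary and sufficient (Theorem~\ref{test}). As a consequence, any $\sqrt n$-consistent estimator can be corrected, by a search over one scalar, so that it always returns a valid model and remains $\sqrt n$-consistent (Theorem~\ref{estimator}). This includes true parameters on the boundary of the region, where the usual BEKK models lie.

The closest earlier results concern other models. \cite{NC} and \cite{TC} treat the scalar GARCH$(p,q)$ through the signs of its ARCH($\infty$) coefficients and a dominant root, and \cite{CK} extend this approach to constant conditional correlations. Theorem~\ref{characterization} and the tail bound in our test follow their idea. \cite{HT} and \cite{G07} give conditions for vector ARCH and for bivariate autoregressive specifications. \cite{St} compares BEKK models with those whose coefficients preserve semidefiniteness.

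On the computational side we rely on the matrix encoding of \cite{P}, which also underlies undecidability results for switched linear systems \citep{BT}. In those systems the switching is part of the model. In a GARCH model it has to be produced from continuous noise, and this is the new step in our proofs. \cite{BK} have recently proved that stationarity is undecidable for a different statistical model, a nonlinear Hawkes process.

\section{Framework}

Let $\Sym$ be the space of real symmetric $d\times d$ matrices, of dimension $\bar d=d(d+1)/2$, and let $\Sym_+$ be the positive semidefinite cone. We study the model
\begin{equation}\label{model}
y_t=H_t^{1/2}\epsilon_t,\qquad H_{t+1}=C+A(y_ty_t^T)+B(H_t),
\end{equation}
where $C\in\Sym$, $A$ and $B$ are arbitrary linear maps on $\Sym$, and $H_t^{1/2}$ is the semidefinite square root. Applying $\vech$ gives the usual form, with $\bar d\times\bar d$ matrices $A$ and $B$. We write $\theta=(C,A,B)$ and $\Phi=A+B$, and denote the spectral radius by $\rho$. The space $\Sym$ carries the Frobenius norm, maps carry the induced norm, and $\norm\theta=\norm C+\norm A+\norm B$.

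We work under two assumptions.
\begin{enumerate}
\item The $\epsilon_t$ are i.i.d.\ with law $\mu$, mean zero and variance $I_d$, and $0\in\supp\mu$.
\item $\rho(\Phi)<1$.
\end{enumerate}
Sections~\ref{sec:full} and~\ref{sec:estimation} also use the following one.
\begin{enumerate}
\item[3.] $\supp\mu=\R^d$.
\end{enumerate}

A \emph{stationary solution} is a strictly stationary process $(H_t,\epsilon_t)_{t\in\mathbb Z}$ that satisfies \eqref{model}, with $H_t\in\Sym_+$ and with $\epsilon_t$ independent of $(H_s,\epsilon_{s-1})_{s\le t}$. When $\rho(B)<1$ we put
\[
\Omega=(I-B)^{-1}C,\qquad \bar H=(I-\Phi)^{-1}C .
\]
Thus $\Omega$ is the fixed point of the recursion with zero innovations, and $\bar H$ is the unconditional covariance. Let
\[
F(H,\eta)=C+A(H^{1/2}\eta\eta^TH^{1/2})+B(H).
\]
A \emph{path} is a deterministic sequence $H_0=\Omega$, $H_{t+1}=F(H_t,\eta_t)$ with $\eta_t\in\supp\mu$, continued for as long as it stays in $\Sym_+$.

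\begin{lemma}\label{paths}
Suppose that $\rho(B)<1$. A stationary solution exists if and only if every path stays in $\Sym_+$. In that case there is one for which $H_t$ lies in the closure of the set of points visited by paths. Moreover, $\Omega$ belongs to the support of $H_t$ in every stationary solution.
\end{lemma}
\begin{proof}
Let $Z\subset\Sym_+$ be the support of $H_t$ in a stationary solution. Since $F$ is continuous and $\epsilon_t$ is independent of $H_t$, we have $F(Z\times\supp\mu)\subset Z$. The iterates of $F(\cdot,0)$ converge to $\Omega$, so $Z$ contains $\Omega$ and every path.

Conversely, suppose that all paths stay in $\Sym_+$. The closure of the set that they visit is invariant under $F(\cdot,\eta)$ for $\eta\in\supp\mu$, and \eqref{model} defines a Feller chain on it. Started from $\Omega$, this chain satisfies $E[H_{t+1}]=C+\Phi E[H_t]$. Hence $E[\tr H_t]$ is bounded and the laws of the $H_t$ are tight. The Krylov--Bogoliubov theorem gives an invariant law, and thus a stationary solution.
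\end{proof}

\section{Undecidability}\label{sec:undecidable}

In the following theorem the dimension and the innovation law are fixed. The input is a list of rational numbers.

\begin{theorem}\label{undecidable}
The following problems are undecidable.
\begin{enumerate}
\item Let $d\ge982$, and let $\mu$ have a density and support $\{\abs\eta\le R\}$, with $R^2$ rational. An example is the uniform law with $R^2=d+2$. Given $\theta$ with $\rho(\Phi)<1$, does \eqref{model} have a stationary solution with $H_t\succ0$ almost surely?
\item Let $d\ge5371$ and $\mu=N(0,I_d)$. Given $\theta$ with $\rho(\Phi)<1$ and $H_1\in\Sym_+$, does \eqref{model} give $H_t\in\Sym_+$ almost surely for all $t\ge1$? This problem remains undecidable when $B=0$.
\end{enumerate}
\end{theorem}

The starting point is a standard problem on matrix products. An \emph{instance} consists of five nonnegative integer $3\times3$ matrices $P_1,\dots,P_5$ with positive diagonals, and a positive integer vector $b$ with $q(b)>0$, where
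\[
q(x)=2(x_1-x_2)^2-x_3^2 .
\]
For a word $w=w_1\cdots w_k$ over $\{1,\dots,5\}$, possibly empty, let $P_w=P_{w_1}\cdots P_{w_k}$ and $\abs w=k$. We call the instance \emph{safe} if $q(P_wb)\ge0$ for all $w$.

\begin{lemma}\label{pcp}
It is undecidable whether an instance is safe.
\end{lemma}

The next two lemmas translate an instance into a GARCH model. The innovations play the role of an adversary who picks the word $w$. With continuous innovations the adversary can also pick mixtures of letters, and these may give negative values of $q$ in a safe instance. Each construction therefore adds to $q$ a penalty, which vanishes on words and outweighs whatever a mixture gains.

\begin{lemma}\label{bounded}
Let $d$ and $\mu$ be as in part 1 of Theorem~\ref{undecidable}. From an instance one can compute a rational $\theta$, with $\rho(\Phi)<1$ and $\rho(B)<1$, such that the following holds. If the instance is safe, there is a bounded stationary solution with $H_t\succ0$ almost surely. Otherwise there is no stationary solution.
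\end{lemma}

\begin{lemma}\label{gaussian}
Let $d$ and $\mu$ be as in part 2 of Theorem~\ref{undecidable}. From an instance one can compute rational $A$ and $H_1\in\Sym_+$, with $\rho(A)<1$, such that the recursion with $C=0$ and $B=0$ stays in $\Sym_+$ almost surely if and only if the instance is safe.
\end{lemma}

Theorem~\ref{undecidable} follows from these three lemmas, which are proved in Appendix~\ref{proofs}. The solution in Lemma~\ref{bounded} is bounded, so no moment assumption removes the obstruction.

\begin{remark}
If ZFC is consistent, there is a rational GARCH(1,1) model with uniform innovations that has a positive definite stationary solution, although ZFC does not prove it. Otherwise one could decide safety by searching in parallel for such a proof and for a word with $q(P_wb)<0$.
\end{remark}

\section{Innovations with full support}\label{sec:full}

A linear map on $\Sym$ is \emph{positive} if it sends each $yy^T$ into $\Sym_+$. It is \emph{strictly positive} if it sends each $yy^T\neq0$ to a positive definite matrix. We say that $\theta$ is \emph{admissible} if $\rho(\Phi)<1$ and there is a stationary solution with $H_t\succeq\delta I$ almost surely for some constant $\delta>0$. The set of admissible parameters is denoted by $\cV$.

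\subsection{Necessary and sufficient conditions}

\begin{theorem}\label{characterization}
Under Assumptions 1--3, consider the condition
\begin{equation}\label{P}
B^kA\ \text{is positive for every }k\ge0 .
\end{equation}
\begin{enumerate}
\item Condition \eqref{P} implies $\rho(B)\le\rho(\Phi)<1$.
\item If there is a stationary solution with $H_t\succ0$ almost surely, then \eqref{P} holds and $\Omega\succeq0$.
\item The parameter $\theta$ is admissible if and only if \eqref{P} holds and $\Omega\succ0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1 we use the identity
\begin{equation}\label{telescope}
\Phi^k=B^k+\sum_{j=0}^{k-1}B^jA\,\Phi^{k-1-j}.
\end{equation}
Multiply it by $A$ on the right. By induction, $\Phi^kA$ is positive and $0\preceq B^kA(X)\preceq\Phi^kA(X)$ for $X\in\Sym_+$. Thus $\norm{B^kA}=O(r^k)$ for each $r>\rho(\Phi)$, and \eqref{telescope} gives $\norm{B^k}=O(kr^k)$.

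For part 2 let $Z$ be the support of $H_t$. If $H\in Z$ is positive definite, the choice $\eta=H^{-1/2}y$ shows that $C+A(yy^T)+B(H)\in Z$ for every $y$. Such $H$ are dense in $Z$, so the same holds for all $H\in Z$. Apply this once with $sy$ and then $k$ times with the zero vector. We obtain
\[
\sum_{j=0}^kB^j(C)+B^{k+1}(H)+s^2B^kA(yy^T)\succeq0 ,
\]
and letting $s\to\infty$ proves \eqref{P}. By part 1 and Lemma~\ref{paths}, $\Omega\in Z$.

The last fact also shows that $H_t\succeq\delta I$ forces $\Omega\succeq\delta I$. Conversely, under \eqref{P} and $\Omega\succ0$ every path satisfies
\[
H_t=\Omega+\sum_{k=0}^{t-1}B^kA(y_{t-1-k}y_{t-1-k}^T)\succeq\Omega ,
\]
and Lemma~\ref{paths} completes part 3.
\end{proof}

In particular, $\cV$ does not depend on $\mu$. Invertibility, that is $\rho(B)<1$, is a consequence of positivity and Assumption~2. This justifies the choice of the eigenvalues inside the unit circle in the closed formula of \cite{SP}.

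\subsection{Absence of a closed form}

Condition \eqref{P} is an infinite list, and one would like to replace it by a finite formula. A wide class of such formulas is provided by the o-minimal expansions of the real field. In these structures every definable subset of $\R$ is a finite union of points and intervals. By \cite{W}, one such structure contains all formulas built from polynomials, exponentials, logarithms, inequalities, logical connectives and quantifiers over the reals. Conditions on eigenvalues and the feasibility of semidefinite programs are of this kind.

One may also ask for an algorithm. The \emph{semialgebraic orbit problem} asks, for a rational square matrix $M$ and semialgebraic sets $S,T$ defined over $\mathbb Q$, whether $M^kS$ meets $T$ for some $k\ge0$. \cite{AOW} prove that it is decidable when $M$ has size at most three.

\begin{theorem}\label{noclosedform}
The set $\cV$ has the following properties.
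\begin{enumerate}
\item For $d\ge2$, it is not definable in any o-minimal expansion of the real field.
\item Deciding whether a rational $\theta$ belongs to $\cV$, with $d$ part of the input, is Turing equivalent to the semialgebraic orbit problem. Membership is decidable for $d\le2$.
\item A decision procedure for $d=3$ would compute
\[
\Lambda(\varphi)=\inf_{k\ge1}k\sqrt{1-\cos k\varphi}
\]
to any prescribed accuracy, for every angle $\varphi$ with rational sine and cosine.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proofs}. The number $\Lambda(\varphi)$ is positive exactly when $\varphi/2\pi$ is badly approximable by rationals. We know of no method that computes it for any of these angles other than the multiples of $\pi/2$. An obstacle of this kind was found by \cite{OW} for the positivity of linear recurrences of order six, and part~3 adapts their idea. Decidability of positivity has recently been announced for recurrences with distinct roots \citep[see][]{Bac}. The examples in part~3 have repeated roots and are not covered by that result.

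\subsection{A finite test}

We say that $\theta$ \emph{passes the test} if all the following checks succeed.
\begin{enumerate}
\item Check that $\rho(\Phi)<1$, $\rho(B)<1$ and $\Omega\succ0$.
\item Check that $B$ has an algebraically simple eigenvalue $\beta>0$ that exceeds the modulus of each other eigenvalue. Let $\Pi$ be its spectral projector.
\item Check that $\Pi A$ is strictly positive. As $\Pi$ has rank one, this means that $\Pi A(X)=\tr(L_1X)L_2$ with $L_1,L_2\succ0$. Put $m=\lambda_{\min}(L_1)\lambda_{\min}(L_2)$.
\item With $\Delta=B/\beta-\Pi$, solve the discrete Lyapunov equation $W-\Delta^*W\Delta=I$. Take an integer
\[
N\ge\max\left\{1,\ \norm W\log\frac{4\norm W\norm A^2}{m^2}\right\},
\]
and check that $A,BA,\dots,B^{N-1}A$ are strictly positive.
\end{enumerate}
Each check is a sentence in the first-order theory of the real field. The test therefore terminates on every rational input, by Tarski's theorem. Let $\cU$ be the set of parameters that pass.

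\begin{theorem}\label{test}
The set $\cU$ is open, $\cU\subset\cV$, and $\cV\setminus\cU$ has Lebesgue measure zero.
\end{theorem}

Decision procedures that are exact outside a null set are known for linear recurrences and linear loops \citep{Neu,NT}. For estimation we need a quantitative property, namely that $\cU$ contains a cone with vertex at the true parameter. For matrices $0\prec G\prec H$, define the \emph{target} $\theta^\circ(H,G)=(C^\circ,A^\circ,B^\circ)$ by
\begin{equation}\label{target}
A^\circ(X)=\frac{\tr(H^{-1}X)}{2d}\,G,\qquad
B^\circ(X)=\frac{\tr(G^{-1}X)}{2d}\,G,\qquad
C^\circ=H-(A^\circ+B^\circ)(H).
\end{equation}
Every target passes the test. Indeed, $\beta=1/2$, $\Pi A^\circ=A^\circ$, $(B^\circ)^kA^\circ=2^{-k}A^\circ$ and $\Omega=H-G$. The only nonzero eigenvalue of $A^\circ+B^\circ$ is $1/2+\tr(H^{-1}G)/(2d)<1$.

We call $\theta$ \emph{controllable} if the ranges of the maps $B^kA$, $k\ge0$, span $\Sym$.

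\begin{lemma}\label{cone}
Let $\theta\in\cV$ be controllable, and let $G=\bar H-\Omega$. Then $0\prec G\prec\bar H$. Moreover, with $\theta^\circ=\theta^\circ(\bar H,G)$, there are $\kappa>0$ and $\tau_0\in(0,1]$ such that
\[
0<\tau\le\tau_0\quad\text{and}\quad\norm{\theta'-(1-\tau)\theta-\tau\theta^\circ}\le\kappa\tau
\qquad\text{imply}\qquad\theta'\in\cU .
\]
\end{lemma}

The lemma is proved in Appendix~\ref{proofs}.

\begin{proof}[Proof of Theorem~\ref{test}]
Suppose that checks 1--3 succeed. Then $\rho(\Delta)<1$ and $W\succeq I$, and
\[
\langle\Delta X,W\Delta X\rangle=\langle X,WX\rangle-\norm X^2\le(1-1/\norm W)\langle X,WX\rangle .
\]
Hence $\norm{\Delta^k}^2\le\norm W e^{-k/\norm W}$, so that $\norm{\Delta^kA}\le m/2$ for $k\ge N$. Since $(B/\beta)^k=\Pi+\Delta^k$ for $k\ge1$, we get $B^kA(yy^T)\succeq\frac12m\beta^k\abs y^2I$ for $k\ge N$. Check 4 therefore succeeds if and only if all the maps $B^kA$ are strictly positive. By Theorem~\ref{characterization}, $\cU\subset\cV$.

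Checks 1--3 are open conditions. The quantities $\beta$, $\Pi$, $m$ and $W$ vary continuously, so a single $N$ serves in a neighbourhood of any point of $\cU$. Strict positivity of finitely many maps is also an open condition. Thus $\cU$ is open.

Let $\theta\in\cV$ be controllable. By Lemma~\ref{cone}, for small $\tau$ the ball of radius $(\norm{\theta^\circ-\theta}+\kappa)\tau$ about $\theta$ contains a ball of radius $\kappa\tau$ that lies in $\cU$. So $\theta$ is not a density point of the Borel set $\cV\setminus\cU$. The uncontrollable parameters lie in the null set $\{\det A=0\}$. Lebesgue's density theorem gives the last claim.
\end{proof}

\begin{remark}
The customary sufficient conditions require $B$ to be positive, and this excludes an open subset of $\cV$ for every $d\ge2$. Take $C=I$, $A(X)=a\tr(X)I$ and $B(X)=\beta\tr(LX)I$, where $a,\beta>0$, $ad+\beta<1$, and $L$ is indefinite with trace one. This parameter passes the test and its $B$ is not positive. Both properties persist under small perturbations. An estimator confined to the customary conditions cannot be consistent on this open set.
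\end{remark}

\section{Estimation}\label{sec:estimation}

\subsection{An estimator that is always admissible}

Let $\hat\theta=(\hat C,\hat A,\hat B)$ be a preliminary estimator based on $n$ observations, and let $\hat H\succ0$ be an estimator of $\bar H$. The main example is the closed-form estimator of \cite{SP} with $\hat H=n^{-1}\sum_ty_ty_t^T$. In samples where their formula breaks down we set $\hat\theta=(\hat H,0,0)$, and a singular $\hat H$ is replaced by $I$. The correction consists of three steps.
\begin{enumerate}
\item Compute $\hat G=\hat H-(I-\hat B)^{-1}\hat C$. If it is undefined, or if $0\prec\hat G\prec\hat H$ fails, use $\hat G=\hat H/2$.
\item Form $\hat\theta^\circ=\theta^\circ(\hat H,\hat G)$ by \eqref{target}, and put $\hat\theta_\tau=(1-\tau)\hat\theta+\tau\hat\theta^\circ$.
\item Find the smallest $\hat\tau\in\{0\}\cup\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$ for which $\hat\theta_{\hat\tau}$ passes the test. Return $\tilde\theta=\hat\theta_{\hat\tau}$.
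\end{enumerate}
This is a linear shrinkage in the manner of \cite{LW}. For the diagonal model, \cite{LSW} correct preliminary estimates by projecting them onto sufficient conditions.

\subsection{Asymptotic properties}

\begin{theorem}\label{estimator}
In every sample $\tilde\theta$ is admissible, and hence positive, stationary and invertible. Suppose that the true parameter $\theta\in\cV$ is controllable, and that $\hat\theta$ and $\hat H$ are consistent. Then the following statements hold with probability tending to one.
\begin{enumerate}
\item $\norm{\tilde\theta-\theta}\le c\,(\norm{\hat\theta-\theta}+1/n)$, where $c$ depends only on $\theta$.
\item If $\theta\in\cU$, which is the case for almost every $\theta\in\cV$, then $\tilde\theta=\hat\theta$.
\item If $0<\tau_n\to0$ and $\norm{\hat\theta-\theta}=o_p(\tau_n)$, then $\hat\theta_{\tau_n}$ is admissible.
\end{enumerate}
\end{theorem}
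\begin{proof}
The value $\tau=1$ always passes, so $\tilde\theta$ is defined and lies in $\cU\subset\cV$. Take $\theta^\circ$, $\kappa$ and $\tau_0$ from Lemma~\ref{cone}, and write $e_n=\norm{\hat\theta-\theta}$. By continuity, $\norm{\hat\theta^\circ-\theta^\circ}\le\kappa/2$ with probability tending to one. On this event
\[
\norm{\hat\theta_\tau-(1-\tau)\theta-\tau\theta^\circ}\le e_n+\kappa\tau/2 ,
\]
so $\hat\theta_\tau\in\cU$ for all positive $\tau$ with $2e_n/\kappa\le\tau\le\tau_0$. This proves part 3. It also gives $\hat\tau\le\max\{4e_n/\kappa,1/n\}$ as soon as this maximum is at most $\tau_0$. Part 1 follows from $\norm{\tilde\theta-\theta}\le e_n+\hat\tau\norm{\hat\theta^\circ-\theta}$. Part 2 holds because $\cU$ is open.
\end{proof}

Thus the rate $\sqrt n$ is preserved at every controllable point of $\cV$, and the limit law is preserved at almost every point. Part 3 gives a correction in closed form that does not require running the test.

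\begin{remark}
Controllability is already implicit in \cite{SP}, whose formula inverts the first autocovariance $M_1$ of $\vech(y_ty_t^T)$. In a stationary solution $H_t-\Omega=\sum_{k\ge0}B^kA(y_{t-1-k}y_{t-1-k}^T)$, with convergence in probability. The range of $M_1=\Cov(\vech H_{t+1},\vech(y_ty_t^T))$ therefore lies in the span of the ranges of the $B^kA$. If $M_1$ is invertible, then $\theta$ is controllable.
\end{remark}

\section{Remaining issues}

We list the points that the results above do not settle.
\begin{description}
\item[Singular covariances] Under Assumption~3, Theorem~\ref{characterization} does not decide whether $H_t\succ0$ almost surely when \eqref{P} holds and $\Omega$ is semidefinite and singular. These parameters form a null set. The Gaussian models of Lemma~\ref{gaussian} have singular $H_t$ and are not stationary. For Gaussian admissibility we prove equivalence with the orbit problem, and we do not claim undecidability.
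\item[Cost] Nonnegativity of biquadratic forms is NP-hard to decide \citep{LNQY}, so check 4 is expensive when $d$ is large. Any exact method meets this problem already for $B=0$.
\item[Uniqueness and limit laws] We prove the existence of stationary solutions, but not their uniqueness or mixing; see \cite{BFS} for the BEKK case. On $\cV\setminus\cU$ we obtain the rate of $\tilde\theta$ at controllable points, but not its limit law.
\end{description}

\appendix
\section{Proofs}\label{proofs}

\subsection*{Proof of Lemma~\ref{pcp}}

\cite{Nea} shows that the Post correspondence problem is undecidable for five pairs of words. That is, given pairs $(a_s,a_s')$, $1\le s\le5$, of words over $\{1,2\}$, one cannot decide whether $a_{s_1}\cdots a_{s_k}=a'_{s_1}\cdots a'_{s_k}$ for some nonempty sequence of indices. We may assume that $a_s\ne a_s'$ for each $s$. Let $[a]$ be the integer whose base-three digits are $a$. The map $a\mapsto[a]$ is injective. Following \cite{P}, put
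\[
P_s=\m{3^{\abs{a_s}}&0&[a_s]\\0&3^{\abs{a'_s}}&[a'_s]\\0&0&1},
\]
which sends $([a],[a'],1)^T$ to $([aa_s],[a'a'_s],1)^T$. On such a vector $q$ equals $-1$ if the two words agree, and is at least $1$ otherwise. Hence a solution with $s_1=j$ exists if and only if the instance with $b=P_j(1,1,1)^T$ is unsafe. Five safety queries would decide the correspondence problem. \qed

\medskip
Safety is unchanged when $P_s$, $b$ and $q$ are multiplied by positive constants. We use this freedom in the next two proofs.

\subsection*{Proof of Lemma~\ref{bounded}}

\emph{Linearization.} Let $Q_s$ be the $6\times6$ matrix by which $P_s$ acts on the monomials of degree two in three variables. It is nonnegative with positive diagonal. We have $q(P_wb)=f^TQ_w\xi$, where $f$ lists the coefficients of $q$ and the positive vector $\xi$ lists the monomials of $b$. After a rational rescaling we may assume that
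\[
\abs f_\infty\le1,\qquad\norm{Q_s}_1\le\lambda:=2^{-33},
\]
where $\norm\cdot_1$ is the norm induced by the $\ell^1$ norm $\abs\cdot_1$.

\emph{The model.} All the matrices $H_t$ will be diagonal, and we call their diagonal entries \emph{cells}. For a cell $h$, let $u_t(h)$ be the square of the corresponding component of the innovation, divided by $R^2$. Then
\begin{equation}\label{simplex}
u_t(h)\ge0,\qquad\sum_hu_t(h)\le1 ,
\end{equation}
and $R^2u_t(h)h_t$ is the square of the corresponding component of $y_t$. Any update that is affine in the quantities $h_t$ and $u_t(h)h_t$, with rational coefficients, is therefore of the form \eqref{model} with rational $\theta$. The maps $A$ and $B$ ignore off-diagonal entries and return diagonal matrices.

Number the pairs $(s,i)$, $1\le s\le5$, $1\le i\le6$, by $\nu(s,i)\in\{1,\dots,30\}$. The cells are three scalars $o,p,r$, two vectors $x,g\in\R^6$, six scalars $J^0,\dots,J^5$, and delay lines $\ell^{\nu,j}$ with $0\le\nu\le30$ and $1\le j\le31$. These are $982$ cells. Any further cells are set equal to one. The lines evolve by
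\[
\ell^{0,1}_{t+1}=\sum_ix_{t,i},\qquad
\ell^{\nu(s,i),1}_{t+1}=x_{t,i},\qquad
\ell^{\nu,j+1}_{t+1}=\begin{cases}u_t(\ell^{\nu,j})\,\ell^{\nu,j}_t&j=\nu,\\ \ell^{\nu,j}_t&j\ne\nu.\end{cases}
\]
We abbreviate some linear functions of their last cells by
\[
X_t=\ell^{0,31}_t,\qquad z^s_t=\bigl(\ell_t^{\nu(s,i),31}\bigr)_{i=1}^6,\qquad
D^s_t=X_t-\mathbf 1^Tz^s_t+\sum_{s'\ne s}\mathbf 1^Tz^{s'}_t .
\]
With $s$ running from $1$ to $5$, the other cells evolve by
\begin{align*}
J^0_{t+1}&=6X_t,& J^s_{t+1}&=6X_t-D^s_t,\\
g_{t+1}&=\sum_sQ_sz^s_t,& x_{t+1}&=g_t+u_t(o)o_t\,\xi,\\
p_{t+1}&=\tfrac12p_t+\pi_t,& \text{where }\pi_t&=J^0_t-\sum_su_t(J^s)J^s_t,\\
o_{t+1}&=1,& r_{t+1}&=f^Tx_t+p_t+u_t(o)o_t .
\end{align*}

The powers of $B$ and $\Phi$ are obtained by removing the intercept and replacing each $u_t(h)$ by $0$ and by $R^{-2}\le1$, respectively. In both cases $\abs{x_{t+33}}_1\le5\lambda\abs{x_t}_1$, whatever the signs of the cells, and all cells tend to zero. Thus $\rho(B)<1$ and $\rho(\Phi)<1$. In $\Omega$ we have $o=1$, and the other $981$ cells vanish. We extend each path to negative times by the constant value $\Omega$, with zero innovations.

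\emph{Unsafe instances.} We construct a path whose innovations are zero or $R$ times a coordinate vector, and mention only the nonzero ones. Setting $u_0(o)=1$ gives $x_1=\xi$. Suppose that at time $t$ the cells $\ell,J,g,p$ vanish, and choose a letter $\sigma$. Set $u_{t+\nu}(\ell^{\nu,\nu})=1$ for the six indices $\nu=\nu(\sigma,i)$, and $u_{t+32}(J^\sigma)=1$. At time $t+31$ we have $z^\sigma=x_t$, $z^s=0$ for $s\ne\sigma$, and $D^\sigma=0$. Hence $\pi$ stays zero and $x_{t+33}=Q_\sigma x_t$, and the cells $\ell,J,g,p$ vanish again at time $t+33$.

Unless the path has already left $\Sym_+$, we reach in this way $x=Q_w\xi$ with $f^TQ_w\xi<0$. One more step makes $r$ negative. By Lemma~\ref{paths} there is no stationary solution.

\emph{Safe instances.} Consider any path. If $x_t\ge0$, then $X_{t+31}=\abs{x_t}_1$ and $0\le z^s_{t+31}\le x_t$ entrywise. It follows by induction that $x_t\ge0$ for all $t$. Moreover,
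\[
D^s_{t+31}=\abs{x_t-z^s_{t+31}}_1+\sum_{s'\ne s}\abs{z^{s'}_{t+31}}_1\in[0,5\abs{x_t}_1],
\]
and so
\begin{equation}\label{Jbounds}
\abs{x_t}_1\le J^s_{t+32}\le J^0_{t+32}.
\end{equation}
Let $\sigma$ minimize $D^s_{t+31}$. By \eqref{simplex}, $\pi_{t+32}\ge J^0_{t+32}-\max_{s\ge1}J^s_{t+32}=D^\sigma_{t+31}$. Since $\norm{Q_s}_1\le1$, we obtain
\begin{equation}\label{penalty}
\abs{g_{t+32}-Q_\sigma x_t}_1\le D^\sigma_{t+31}\le\pi_{t+32}.
\end{equation}
In particular $\pi_t$ and $p_t$ are nonnegative, and $p_{t+33}\ge\lambda p_t+\pi_{t+32}$.

We claim that
\begin{equation}\label{invariant}
f^TQ_wx_t+\lambda^{\abs w}p_t\ge0\qquad\text{for all words }w\text{ and all }t .
\end{equation}
This is clear for $t\le0$. If it holds at time $t$, then safety and \eqref{penalty} give
\begin{align*}
f^TQ_wx_{t+33}&\ge f^TQ_wg_{t+32}\ge f^TQ_{w\sigma}x_t-\lambda^{\abs w}\pi_{t+32}\\
&\ge-\lambda^{\abs w}(\lambda p_t+\pi_{t+32})\ge-\lambda^{\abs w}p_{t+33},
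\end{align*}
which proves the claim. The empty word gives $r_{t+1}\ge u_t(o)$. Hence every path stays in $\Sym_+$. The paths are uniformly bounded, because $\abs{x_{t+33}}_1\le5\lambda\abs{x_t}_1+\abs\xi_1$.

Lemma~\ref{paths} now yields a bounded stationary solution, and the closed condition \eqref{invariant} holds for it. Since $\mu$ has a density, all the inequalities in \eqref{simplex} are almost surely strict. Thus $r_t>0$ and $x_t\ge u_{t-1}(o)\xi>0$. The lines, $g$ and the $J^s$ are then positive, by their definitions and \eqref{Jbounds}. Finally, $p_{t+1}\ge\pi_t\ge J^0_t\bigl(1-\sum_su_t(J^s)\bigr)>0$. Therefore $H_t\succ0$ almost surely. \qed

\subsection*{Proof of Lemma~\ref{gaussian}}

A Gaussian innovation can amplify the state by an arbitrary factor, so a penalty stored in a separate cell would be overwhelmed. We store it in the state vector itself. The device is a noncommutative version of Newton's identity, which expresses a sum of squares through multilinear quantities.

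\emph{A bilinear system.} Rescale so that, in Euclidean and spectral norms, $\abs b\le1$, $\sum_s\norm{P_s}^2\le1$, and the symmetric matrix of $q$ has norm at most one. For $a\in\R^5$, let $T(a)$ be the $8\times8$ matrix of left multiplication by the octonion $(a_1,\dots,a_5,0,0,0)$. It is linear in $a$ with integer coefficients, and
\[
T(a)^TT(a)=T(a)T(a)^T=\abs a^2I .
\]
Consider vectors $v=(x,e,(f_{ij})_{i\ne j},g)\in\R^{179}$, where $x\in\R^3$, $e,f_{ij},g\in\R^8$ and $1\le i,j\le5$. For $\alpha,\gamma\in\R^5$ put $a_i=\alpha_i\gamma_i$, $\delta_{ij}=\alpha_i\gamma_j$ for $i\neq j$, and $T=T(a)$. Define $v'=M(\alpha,\gamma)v$ by
\[
x'=\sum_ia_iP_ix,\qquad e'=Te,\qquad f'_{ij}=T^Tf_{ij}+\delta_{ij}e,\qquad g'=Tg+\sum_{i\ne j}\delta_{ij}f_{ij}.
\]
Then $M(\alpha,\gamma)=\sum_{i,j}\alpha_i\gamma_jM_{ij}$ with rational matrices $M_{ij}$. The penalty is the quadratic form
\[
p(v)=\sum_{i\ne j}\abs{f_{ij}}^2-2e^Tg .
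\]
In $p(v')$ the terms $2\delta_{ij}f_{ij}^TTe$ cancel. With $\abs\delta^2=\sum_{i\ne j}\delta_{ij}^2$, what remains is
\begin{equation}\label{newton}
p(v')=\abs a^2p(v)+\abs\delta^2\abs e^2 .
\end{equation}
Let $v_0$ have $x=b$, $e=(1,0,\dots,0)^T$ and all other components zero. Let $v_{k+1}=M(\alpha^{(k)},\gamma^{(k)})v_k$.

Suppose that the instance is safe. We claim that for all multipliers each $v=v_k$ satisfies
\begin{equation}\label{invariant2}
\abs x\le\abs e,\qquad q(P_wx)+p(v)\ge0\quad\text{for all words }w .
\end{equation}
This holds for $v_0$. If it holds for $v$, then $\abs{x'}\le\abs a\abs x\le\abs a\abs e=\abs{e'}$. Since $a_ia_j=\delta_{ij}\delta_{ji}$, we have $\sum_{i\ne j}\abs{a_ia_j}\le\abs\delta^2$. Therefore, by \eqref{newton},
\[
q(P_wx')\ge\sum_ia_i^2\,q(P_{wi}x)-\abs\delta^2\abs x^2\ge-\abs a^2p(v)-\abs\delta^2\abs e^2=-p(v').
\]
This proves \eqref{invariant2}. In particular the form $\psi(v)=q(x)+p(v)$ is nonnegative at every $v_k$.

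Suppose that the instance is unsafe, so that $q(P_wb)<0$ for a word of length $k\ge1$. If $\alpha$ and $\gamma$ both equal the $s$-th coordinate vector, then $\delta=0$ and $x'=P_sx$. Such choices lead to $v_k$ with $x=P_wb$ and $p(v_k)=0$. Hence $\psi(v_k)<0$ on a nonempty open set of multipliers.

\emph{The model.} Partition $y=(u,z^1,\dots,z^5,y_*)$, where $y_*$ is a scalar, and $u=(u_1,\dots,u_5)$ and $z^j=(z^j_1,\dots,z^j_5)$ have blocks in $\R^{179}$. The dimension is $30\cdot179+1=5371$, and larger dimensions are padded with zeros. Put $v(y)=\sum_{i,j}M_{ij}z^j_i$ and
\begin{align*}
A(yy^T)&=\diag\bigl(I_5\otimes v(y)v(y)^T,\ I_5\otimes uu^T,\ \psi(v(y))\bigr),\\
H_1&=\diag\bigl(I_5\otimes v_0v_0^T,\ 0,\ 0\bigr).
\end{align*}
The entries of $A(yy^T)$ are rational quadratic forms in $y$, so $A$ is a rational linear map.

The matrix $(vv^T)^{1/2}$ sends a standard Gaussian vector to $v$ times a standard Gaussian scalar. Hence $y_1$ has $u_i=\alpha_iv_0$ and $z^j=0$. Next, $y_2$ has $u=0$ and $z^j_i=\gamma_j\alpha_iv_0$, so that $v(y_2)=M(\alpha,\gamma)v_0$. By induction, for as long as the recursion is defined, $H_{2k}\succeq0$ and
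\[
H_{2k+1}=\diag\bigl(I_5\otimes v_kv_k^T,\ 0,\ \psi(v_k)\bigr),\qquad k\ge1,
\]
where all multipliers are independent standard Gaussians. The recursion stays in $\Sym_+$ if the instance is safe, and leaves it with positive probability otherwise. Multiplying $A$ by a positive constant only rescales each $H_t$, so we can also arrange that $\rho(A)<1$. \qed

\subsection*{Proof of Theorem~\ref{noclosedform}}

In all the constructions we take $C=I-B(I)$ and ensure that $\rho(\Phi)<1$ and $\rho(B)<1$. Then $\Omega=I$, and $\theta\in\cV$ is equivalent to \eqref{P}.

\emph{Part 1.} Let $A$ and $B$ read and write only the leading $2\times2$ block. We identify this block with $(t,z)\in\R\times\mathbb C$ through
\[
\m{t+\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&t-\operatorname{Re}z},
\]
which is semidefinite if and only if $\abs z\le t$. For $\abs\zeta=1$ and $1/2<\abs\omega\le1$ put
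\[
A(t,z)=\tfrac1{10}\bigl(t,\ (\tfrac12+\omega)t\bigr),\qquad
B(t,z)=\tfrac1{10}\bigl(t,\ \tfrac t2+\zeta(z-\tfrac t2)\bigr).
\]
For the norm $\abs t+\abs z$, these maps have norms at most $1/4$ and $1/5$. Condition \eqref{P} says that $\abs{\frac12+\zeta^k\omega}\le1$ for all $k$.

If $\zeta$ is not a root of unity, its powers are dense in the circle, and the condition fails for every $\omega$ in the given range. If $\zeta$ is a root of unity, choose $\omega_0$ of modulus $1/2$ with $\zeta^k\omega_0\ne1/2$ for all $k$. The finitely many inequalities are strict at $\omega_0$, so they hold for a slightly larger $\omega$. If $\cV$ were definable, the set of values $\operatorname{Re}\zeta$ for which some $\omega$ gives a point of $\cV$ would be definable too. This set is countably infinite, which contradicts o-minimality.

\emph{Part 2.} The spectral conditions and $\Omega\succ0$ are decidable. The failure of \eqref{P} is the orbit problem with $M=B$, $S=A(\Sym_+)$ and $T=\Sym\setminus\Sym_+$. For $d\le2$ we have $\bar d\le3$, and the theorem of \cite{AOW} applies.

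Conversely, take an instance of the orbit problem. By quantifier elimination, the statement that $M^kS$ meets $T$ is a finite disjunction of conjunctions of conditions $u(k)>0$ or $u(k)=0$, where each $u(k)$ is a rational polynomial in the entries of $M^k$. Each $u$ is a rational linear recurrence sequence. It becomes integer valued when multiplied by $c^{k+1}$ for a suitable positive integer $c$. Then $u>0$ means $1-u\le0$, and $u=0$ means $\pm u\le0$. It is thus enough to decide, for integer linear recurrence sequences $u_1,\dots,u_l$, whether
\begin{equation}\label{signs}
\max_iu_i(k)\ge1\qquad\text{for all }k\ge0 .
\end{equation}

For $y,v\in\R^{l+1}$ consider the biquadratic form
\[
F_k(y,v)=\sum_{i=1}^l\Bigl[\bigl(y_iv_i+u_i(k)y_0v_0\bigr)^2+(y_iv_0-y_0v_i)^2\Bigr]-y_0^2v_0^2 .
\]
It is nonnegative when $y_0v_0=0$, and otherwise we may normalize $y_0=v_0=1$. If all $u_i(k)\le0$, then $y_i=v_i=\sqrt{-u_i(k)}$ gives the value $-1$. If some $u_i(k)\ge1$, the $i$-th bracket is at least one. To see this, put $a=y_iv_i$ and note that $(y_i-v_i)^2\ge-4a$. The cases $a\ge0$ and $a\le-1/4$ are immediate. In the remaining case the bracket is at least $(1+a)^2-4a=(1-a)^2\ge1$.

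Define linear maps $\Psi_k$ on symmetric matrices of size $l+1$ by $v^T\Psi_k(yy^T)v=F_k(y,v)$. We have shown that \eqref{signs} holds if and only if every $\Psi_k$ is positive. The coefficients of $\Psi_k$ are linear recurrence sequences, so we can compute rational linear maps $V,Y$ and a rational square matrix $Q$ with $\Psi_k=YQ^kV$. Write $Q=Q^+-Q^-$ with $Q^\pm$ entrywise nonnegative. Write $V=V^+-V^-$ with $V^\pm(yy^T)$ entrywise nonnegative, by taking each entry of $V^-$ to be a large multiple of the trace.

The model has an input block, two vectors $x^+,x^-$ of diagonal entries, and an output block. The map $A$ applies $V^\pm$ to the input block and writes the results in $x^\pm$. The map $B$ replaces $(x^+,x^-)$ by
\[
\lambda\,(Q^+x^++Q^-x^-,\ Q^-x^++Q^+x^-)
\]
and writes $Y(x^+-x^-)$ in the output block. All other entries of the images are zero. Both $B$ and $\Phi$ are block triangular, with spectral radius less than one for a small rational $\lambda>0$. In $B^kA(yy^T)$ the vectors $x^\pm$ are nonnegative. The output block is zero for $k=0$, and for $k\ge1$ it is $\lambda^{k-1}\Psi_{k-1}$ applied to the input block of $yy^T$. Hence \eqref{P} is equivalent to \eqref{signs}.

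\emph{Part 3.} If $\sin\varphi=0$ then $\Lambda(\varphi)=0$, so we assume that $\sin\varphi\neq0$. Write $c_k=\cos k\varphi$ and $s_k=\sin k\varphi$. For rational $\tau>0$ and $0<\delta<1/2$ let
\[
X_k=\m{k(1-c_k)&\tau&\delta s_k\\ \tau&k&\delta c_k\\ \delta s_k&\delta c_k&k(2+s_k)} .
\]
Its six distinct entries form a basis of the shift-invariant space spanned by the sequences $1,k,c_k,s_k,kc_k,ks_k$. The addition formulas give a rational linear map $S$ with $S(X_k)=X_{k+1}$. Take $A(X)=\lambda\tr(X)X_1$ and $B=\lambda S$ for a small rational $\lambda>0$. Then $\theta\in\cV$ if and only if $X_k\succeq0$ for all $k\ge1$.

In that case the leading $2\times2$ minors give $\Lambda(\varphi)\ge\tau$. For the other direction, the Schur complement with respect to the last diagonal entry subtracts from the leading block the matrix
\[
\frac{\delta^2}{k(2+s_k)}\m{s_k\\c_k}\m{s_k&c_k}\preceq\frac{2\delta^2}{k}\diag(s_k^2,c_k^2)\preceq4\delta^2\diag\bigl(k(1-c_k),k\bigr),
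\]
where we used $s_k^2\le2(1-c_k)$. So $\theta\in\cV$ whenever $(1-4\delta^2)\Lambda(\varphi)\ge\tau$. A membership query therefore certifies either $\Lambda(\varphi)\ge\tau$ or $\Lambda(\varphi)<\tau/(1-4\delta^2)$. As $0\le\Lambda(\varphi)\le\sqrt2$, a small $\delta$ and a fine grid of values of $\tau$ give any prescribed accuracy. \qed

\subsection*{Proof of Lemma~\ref{cone}}

We use the reachability cone of positive systems theory \citep[see][]{BF}. Let $K$ be the closed convex cone generated by the sets $B^kA(\Sym_+)$, $k\ge0$. By its definition and \eqref{P},
\[
A(\Sym_+)\subset K,\qquad B(K)\subset K,\qquad K\subset\Sym_+ .
\]

We first show that $G\in\inter K$. We have $\bar H-\Omega=\sum_k\Phi^kA(\Omega)$, and the maps $\Phi^kA$ are positive by the proof of Theorem~\ref{characterization}. Thus $\bar H\succ0$. From $\bar H=C+A(\bar H)+B(\bar H)$ we also get $G=\sum_kB^kA(\bar H)$. By controllability and the Cayley--Hamilton theorem, the linear map
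\[
(X_0,\dots,X_{\bar d-1})\mapsto\sum_{k<\bar d}B^kA(X_k)
\]
is onto, and hence open. It sends a neighbourhood of $(\bar H,\dots,\bar H)$ into $K$. The remaining terms of the series belong to $K$, so $G\in\inter K$. In particular $G\succ0$, and $\bar H-G=\Omega\succ0$.

Choose $r>0$ such that $G+Y\in\inter K$ whenever $\norm Y\le r$. By \eqref{target}, $A^\circ(X)=a(X)G$ and $B^\circ(X)=b(X)G$, where $a(X),b(X)\ge\gamma\norm X$ on $\Sym_+$ for some $\gamma>0$. Put $\kappa=r\gamma$. Let $0<\tau\le1$, and let $\theta'=(C',A',B')$ be within distance $\kappa\tau$ of $(1-\tau)\theta+\tau\theta^\circ$. For $X\in K\setminus\{0\}$ we can write
\[
B'(X)=(1-\tau)B(X)+\tau b(X)(G+Y),\qquad\norm Y\le r ,
\]
so that $B'(X)\in\inter K$. In the same way $A'(X)\in\inter K$ for $X\in\Sym_+\setminus\{0\}$. The elements of $\inter K$ are positive definite. Hence all the maps $(B')^kA'$ are strictly positive.

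We now use the Perron--Frobenius theorem for cones \citep[Chapter~1]{BP}. If $K$ is a closed, convex, pointed cone with nonempty interior, and a linear map sends $K\setminus\{0\}$ into $\inter K$, then its spectral radius is a positive, algebraically simple eigenvalue that exceeds the modulus of each other eigenvalue. The corresponding right eigenvector can be taken in $\inter K$, and the left eigenvector can be taken strictly positive on $K\setminus\{0\}$. Applied to $B'$, this gives check 2. It also shows that the spectral projector sends $K\setminus\{0\}$ into $\inter K$, which gives check 3. Check 4 was verified above. Finally, check 1 is an open condition that holds at $\theta$, and $\norm{\theta'-\theta}\le(\norm{\theta^\circ-\theta}+\kappa)\tau$. So it holds at $\theta'$ for all $\tau\le\tau_0$, if $\tau_0$ is small enough. \qed

\end{document}
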